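# Sharp Hadamard inequalities for hyperdeterminants and hyperpfaffians of large order

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed even $k>2$ and all sufficiently large $r$, we determine the largest absolute value of the hyperdeterminant, and of the hyperpfaffian, of a $k$-dimensional complex tensor of order $r$ with given Euclidean norm. We also describe all extremal tensors. For the remaining $r$, the same bounds hold up to a factor depending only on $k$. The proof rests on a sharp bound for the exterior product of a $k$-form with a form of large even degree and codegree, which we obtain by solving a linear program. This bound also gives the optimal estimate for the eigenvalues of the $k$-particle density matrix of a large even number of fermions.

*Keywords:* Hyperdeterminant; Hyperpfaffian; Hadamard's inequality

## 1. Introduction

In this paper, we extend Hadamard's inequality [7] from matrices to tensors of even dimension $k$ and large order $r$. Barvinok [2] reduced the linear $k$-Matroid Intersection and Matroid $k$-Parity Problems to the evaluation of Cayley's hyperdeterminant and of a new invariant, the hyperpfaffian. To control the size of the numbers involved, he bounded the hyperdeterminant of a tensor with entries of absolute value at most $L$ by $(r!)^{k-1}L^r$. For $k=2$, Hadamard's inequality replaces this term-by-term estimate with $r^{r/2}L^r$ and identifies the extremal matrices. We ask what takes its place for $k>2$.

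Let us fix an even number $k=2d\geqslant4$. A $k$-dimensional tensor of order $r$ is a map $C:\{1,\dots,r\}^k\to\mathbb C$, and $\|C\|^2$ is the sum of the squared absolute values of its entries. As in [2], we put

$$\operatorname{DET}C=\frac1{r!}\sum_{\pi_1,\dots,\pi_k\in S_r}\operatorname{sgn}(\pi_1\cdots\pi_k)\prod_{i=1}^rC\big(\pi_1(i),\dots,\pi_k(i)\big)$$

and, if $r=km$,

$$\operatorname{PF}C=\frac1{m!}\sum_{\pi\in S_r}\operatorname{sgn}\pi\prod_{i=0}^{m-1}C\big(\pi(ki+1),\dots,\pi(ki+k)\big).$$

**(1.1) Problem.** Maximize $|\operatorname{DET}C|$ and $|\operatorname{PF}C|$ for a given value of $\|C\|$.

**(1.2) Theorem.** *There is $r_0=r_0(k)$ such that the following holds for $r\geqslant r_0$.*

*(a) Every $k$-dimensional tensor $C$ of order $r$ satisfies*

$$|\operatorname{DET}C|\leqslant (r!)^{d-1}\,r^{-dr/2}\,\|C\|^r.\tag{1.2.1}$$

*Equality holds if and only if, after a permutation of the $k$ directions,*

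$$C(i_1,\dots,i_k)=c\,U_1(i_1,i_2)\cdots U_d(i_{k-1},i_k)$$

*for a scalar $c$ and unitary matrices $U_1,\dots,U_d$.*

*(b) If $r=km$, then*

$$|\operatorname{PF}C|\leqslant\frac{(r/2)!\,(k!)^{m/2}}{m!\,(d!)^m}\binom{r/2}{d}^{-m/2}\|C\|^m.\tag{1.2.2}$$

*Equality holds if and only if $C(i_1,\dots,i_k)=c\operatorname{Pf}\big(U(i_a,i_b)\big)_{a,b=1}^k$ for a scalar $c$ and a skew-symmetric unitary matrix $U$.*

*For arbitrary $r$, both inequalities hold up to a factor depending only on $k$.*

Our proof does not give an explicit $r_0$, and we do not know whether the extra factor is needed for small $r$.

Some special cases were known. Carlen, Lieb and Loss [4] proved the sharp Hadamard inequality for permanents, which are hyperdeterminants of special four-dimensional tensors. Zhu, Chen and Hayashi [11] studied the entanglement of several copies of the antisymmetric state; their result for two copies corresponds to $k=2$.

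For general tensors, the closest results concern the norm of the exterior product $\Lambda^k\times\Lambda^N\to\Lambda^{k+N}$. Its square is the largest possible eigenvalue of a $k$-particle fermionic density matrix; see [8] for the same question in geometric language. Yang [9] found this norm for $k=2$, and the expectation that his pairing states remain extremal for larger $k$ goes back to [9,10]. Bell [3] proved that the squared norm is $O(N^{\lfloor k/2\rfloor})$. Iterating his estimate gives (1.2.1) and (1.2.2) up to a factor exponential in $r$. We find the exact norm for every even $k$ when the degree $N$ and the codegree are even and large (Theorem 3.3). To our knowledge, this is new for every $k\geqslant4$.

Section 2 collects facts about the case $k=2$. In Section 3 we attach $k+1$ moments to a pair of forms and derive $k$ linear inequalities for them, all of which are tight on pairing states. In large degree these inequalities determine the optimum. In Section 4 we apply the result to the successive powers of one form, and we use a stability argument to deal with the first few powers. Applications are given in Section 5.

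**Notation.** Let $V$ be a complex inner product space with an orthonormal basis $e_1,\dots,e_n$. The monomials $e_S$ form an orthonormal basis of the exterior algebra $\Lambda V$. Its homogeneous elements are called *forms*, and we omit the sign $\wedge$. We identify a form $\alpha$ with left multiplication by $\alpha$, denote the adjoint operator by $\alpha^*$, and put $\alpha_S=e_S^*\alpha$. The symbol $\|\alpha\|$ always means the Euclidean norm of the form. The operator and Hilbert–Schmidt norms are written $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. When we consider sequences of forms, the space $V$ may vary, and no implied constant depends on its dimension.

## 2. Preliminaries. Forms of degree two

**(2.1) Products and contractions.** For forms $\alpha,\beta$ of degrees $s,t$, the Cauchy–Schwarz inequality gives

$$\|\alpha\beta\|^2\leqslant\binom{s+t}{s}\|\alpha\|^2\|\beta\|^2.\tag{2.1.1}$$

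If both forms have degree $s$, we have Wick's operator identity

$$\alpha^*\beta=\sum_T(-1)^{s-|T|}\beta_T\,\alpha_T^*.\tag{2.1.2}$$

It suffices to check this for monomials $\alpha=e_Ue_I$ and $\beta=e_Ue_K$ with $U,I,K$ disjoint. Both sides then equal $(-1)^{|I|}e_Ke_I^*\prod_{a\in U}(1-e_ae_a^*)$.

The Hodge star $J\Psi=\Psi^*(e_1\cdots e_n)$ is an antilinear isometry. In each degree it satisfies $J^2=\pm1$ and $J(\alpha\Psi)=\pm\alpha^*J\Psi$. Hence

$$\|\alpha^*\Psi\|=\|\alpha\,J\Psi\|.\tag{2.1.3}$$

If the degrees of $\alpha$ and $\beta$ add up to $n$, then $\|\alpha\beta\|=|\langle J\alpha,\beta\rangle|$.

**(2.2) Two-forms.** A unit 2-form on a space of dimension $2\nu$ can be written in a suitable orthonormal basis as

$$\sigma=\sum_{a=1}^\nu\sqrt{x_a}\,f_{2a-1}f_{2a},\qquad x_a\geqslant0,\quad\sum_ax_a=1.$$

If the space is an orthogonal sum $U\oplus U'$ of two $\nu$-dimensional spaces and $\sigma\in UU'$, the singular value decomposition lets us take $f_{2a-1}\in U$ and $f_{2a}\in U'$. We call $x$ the *spectrum* of $\sigma$. We call $\sigma$ *balanced* if every $x_a$ equals $1/\nu$; in that case $J\sigma^i$ is proportional to $\sigma^{\nu-i}$. In general,

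$$\|\sigma^i\|^2=(i!)^2E_i(x),\tag{2.2.1}$$

where $E_i$ is the elementary symmetric polynomial. Note that $i!\,E_i(x)$ is the probability that $i$ independent samples from $x$ are distinct. For $i=\nu$, the right-hand side of (2.2.1) is largest when $\sigma$ is balanced. This solves Problem 1.1 for $k=2$.

For unit 2-forms $\tau,\tau'$, identity (2.1.2) reads

$$\tau^*\tau'-\tau'\tau^*=\langle\tau,\tau'\rangle-\sum_a\tau'_{\{a\}}\tau_{\{a\}}^*.\tag{2.2.2}$$

Multiplication by a vector $v$ has operator norm $\|v\|$, and $\sum_a\|\tau_{\{a\}}\|^2=2$. So this commutator has operator norm at most $3$.

We use two gradings and call either of them the *level*. The first is half the degree, on forms of even degree. The second is the degree in one fixed summand of an orthogonal decomposition of $V$. Let $\tau$ be a unit 2-form of level $1$ and let $\Psi$ have level $u$. By (2.2.2) and induction on $u$, we obtain Yang's estimate

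$$\|\tau\Psi\|^2\leqslant\|\Psi\|^2+\|\tau^*\Psi\|^2\leqslant(u+1)\|\Psi\|^2.\tag{2.2.3}$$

For a unit form $\Psi$ of degree $N$, define a positive semidefinite operator $\Gamma_\Psi$ on $\Lambda^2V$ by

$$\langle\tau,\Gamma_\Psi\tau\rangle=\|\tau^*\Psi\|^2=\sum_{|S|=N-2}|\langle\tau,\Psi_S\rangle|^2.$$

We use the following theorem of Christiansen [6]:

$$\|\Gamma_\Psi\|_{\rm HS}\leqslant\sqrt5\,N.\tag{2.2.4}$$

**(2.3) Lemma.** *Consider a sequence of unit forms $\Psi$ of level $u\to\infty$ and degree $O(u)$. Let $\rho$ be positive semidefinite operators of bounded trace, supported on the 2-forms of level $1$. Then*

$$\operatorname{tr}(\rho\,\Gamma_\Psi)\leqslant\big(\|\rho\|_{\rm op}+o(1)\big)u.$$

**Proof.** Fix $t$ and $q$. For orthonormal 2-forms $\tau_1,\dots,\tau_t$ of level $1$, consider $M=\sum_a\tau_a\tau_a^*$ acting on level $u$. Expand $M^q$ and move all starred factors to the right. Each exchange produces an error term in which two factors are replaced by a commutator. By (2.2.2) and (2.2.3), the total error has norm $O(u^{q-1})$. Since the $\tau_a$ commute, the main term is

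$$\sum_{a_1,\dots,a_q}\tau_{a_1}\cdots\tau_{a_q}\tau_{a_q}^*\cdots\tau_{a_1}^*=\binom{t+q-1}{q}\,\mathbf E\,\tau^q(\tau^*)^q,$$

where $\tau$ is a uniformly random unit vector in the span of the $\tau_a$. Here we use that the average of the projection onto $\tau^{\otimes q}$ is the normalized projection onto the symmetric tensors. Hence

$$\|M\|_{\rm op}^q\leqslant\binom{t+q-1}qu^q+O(u^{q-1}).$$

Letting first $u$ and then $q$ tend to infinity, we get $\sum_a\|\tau_a^*\Psi\|^2\leqslant(1+o(1))u$.

Now fix $\eta>0$. Only boundedly many eigenvalues of $\rho$ exceed $\eta$, so they contribute at most $(\|\rho\|_{\rm op}+o(1))u$. The rest of $\rho$ has Hilbert–Schmidt norm $O(\sqrt\eta)$ and contributes $O(\sqrt\eta\,u)$ by (2.2.4). It remains to let $\eta\to0$. □

## 3. Exterior products and a linear program

We treat hyperpfaffians and hyperdeterminants in parallel.

**(3.1) Definition.** In both of the following cases, $\omega$ and $\Psi$ are unit forms.

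*Case P.* The dimension $n$ of $V$ is even, $\omega\in\Lambda^kV$, and $\Psi\in\Lambda^AV$ with $A$ even. We put $B=n-A$.

*Case D.* The space $V=V_1\oplus\dots\oplus V_k$ is an orthogonal sum of $r$-dimensional coordinate subspaces, $\omega\in V_1\cdots V_k$, and $\Psi\in(\Lambda^AV_1)\cdots(\Lambda^AV_k)$. We put $B=r-A$.

We call $\omega$ *paired* if it is the normalization of a product $\sigma_1\cdots\sigma_d$ of unit 2-forms of the following kind. In Case P, all the $\sigma_l$ equal one form $\sigma$. In Case D, the indices $1,\dots,k$ are divided into $d$ pairs, and $\sigma_l\in V_iV_{i'}$ for the $l$th pair $\{i,i'\}$; we regard $\sigma_l$ as a form on $V_i\oplus V_{i'}$. A paired form is *balanced* if all the $\sigma_l$ are balanced.

A *standard pair* consists of a balanced $\omega$ and the normalization $\Psi$ of $\sigma^{A/2}$ (Case P) or of $\omega^A$ (Case D). By (2.2.1), a standard pair has $\|\omega\Psi\|^2=\lambda$, where

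$$\lambda=\binom{A/2+d}{d}\binom{B/2}{d}\Big/\binom{n/2}{d}\quad\text{(Case P)},\qquad\lambda=\Big(\frac{(A+1)B}{r}\Big)^d\quad\text{(Case D)}.\tag{3.1.1}$$

For an arbitrary pair and $0\leqslant s\leqslant k$, we define the *moments*

$$F_s=\binom ks^{-1}\sum_{|S|=k-s}\|\omega_S\Psi\|^2,\qquad G_s=\binom ks^{-1}\sum_{|S|=k-s}\|\omega_S^*\Psi\|^2.$$

Thus $G_0=1$, $F_k=\|\omega\Psi\|^2$ and $\binom k2G_2=\operatorname{tr}(\Gamma_\omega\Gamma_\Psi)$. Applying (2.1.2) to each $\omega_S$ and using $\binom{k-t}{k-s}\binom kt=\binom ks\binom st$, we get

$$F_s=\sum_{t=0}^s(-1)^t\binom stG_t.\tag{3.1.2}$$

**(3.2) Lemma.** *Suppose that $A,B\geqslant k$. Put*

$$c_{i,t}(A)=\prod_{s=1}^t\frac{i+s}{A-k+2i+1+s}\quad\text{(Case P)},\qquad c_{i,t}(A)=(A+1)^{-t}\quad\text{(Case D)}.$$

*Then for $0\leqslant i\leqslant k$ the numbers*

$$p_i=\sum_{t=0}^{k-i}(-1)^t\binom{k-i}tc_{i,t}(A)F_{i+t},\qquad q_i=\sum_{t=0}^{k-i}(-1)^t\binom{k-i}tc_{i,t}(B)G_{i+t}$$

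*are nonnegative. For a standard pair, $p_i=q_i=0$ whenever $i$ is odd.*

**Proof.** By (2.1.3), replacing $\Psi$ with $J\Psi$ interchanges $F_s$ with $G_s$ and $A$ with $B$. Up to a phase, it takes standard pairs to standard pairs. So it suffices to consider $p_i$.

*Case D.* Let $\Pi_l$ be the orthogonal projection of $V_l\otimes\Lambda^AV_l$ onto its antisymmetric part. The multiplication map $\mu:V_l\otimes\Lambda^AV_l\to\Lambda^{A+1}V_l$ satisfies $\mu^*\mu=(A+1)\Pi_l$. Put $v=\omega\otimes\Psi$. Then $F_s$ is $(A+1)^s$ times the average of $\|\prod_{l\in T}\Pi_lv\|^2$ over the $s$-subsets $T$ of $\{1,\dots,k\}$. By inclusion–exclusion, $p_i$ is $(A+1)^i$ times the average over $i$-subsets of

$$\Big\|\prod_{l\in T}\Pi_l\prod_{l\notin T}(1-\Pi_l)\,v\Big\|^2.$$

Hence $p_i\geqslant0$.

For a standard pair and two matched indices $l,l'$, a direct computation gives

$$\|\Pi_lv\|^2=\|\Pi_{l'}v\|^2=\|\Pi_l\Pi_{l'}v\|^2=\frac{B}{r(A+1)}.$$

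Therefore $\Pi_lv=\Pi_{l'}v$. Only unions of matched pairs contribute to the average, so $p_i=0$ for odd $i$.

*Case P.* Let $V',V''$ be two copies of $V$, and let $\mathfrak{sl}_2$ act on $\Lambda(V'\oplus V'')=\Lambda(V\otimes\mathbb C^2)$. The raising operator is $X=\sum_ae_a''(e_a')^*$ and the lowering operator is $X^*$. The weight is the degree in $V''$ minus the degree in $V'$. Put $v=\omega'\Psi''$. Since $\exp X$ is the substitution $e_a'\mapsto e_a'+e_a''$, we have

$$\|X^sv\|^2=(s!)^2\binom ksF_s.$$

For a vector $z$ of weight $w\geqslant0$, the squared norm of its projection onto $\ker X$ is

$$\sum_{t\geqslant0}\frac{(-1)^t\|X^tz\|^2}{t!\,(w+2)\cdots(w+t+1)}.\tag{3.2.1}$$

Indeed, on the isotypic component of highest weight $w+2c$ we have $\|X^tz\|^2=\|z\|^2\prod_{s=0}^{t-1}(c-s)(w+c+1+s)$. By the Chu–Vandermonde identity, the sum (3.2.1) then vanishes unless $c=0$.

Take $z=X^iv$, whose weight is $A-k+2i$. Then (3.2.1) equals $\frac{i!\,k!}{(k-i)!}\,p_i$. Hence $p_i\geqslant0$.

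For a standard pair, $v$ is proportional to $(\sigma')^d(\sigma'')^{A/2}$. The forms $\sigma'$, $X\sigma'$, $\sigma''$ commute and span a copy of $\operatorname{Sym}^2\mathbb C^2$. So $v$ lies in a homomorphic image of $\operatorname{Sym}^{(A+k)/2}(\operatorname{Sym}^2\mathbb C^2)$. All highest weights of this module are congruent to $A+k$ modulo $4$. For odd $i$ the weight $A-k+2i$ is not, so $p_i=0$. □

The moments $G_0,\dots,G_k$ are now subject to one equation, $G_0=1$, and to $k$ inequalities that are tight on standard pairs. We show that the resulting vertex is optimal when $A$ and $B$ are large.

**(3.3) Theorem.** *There is $h_0=h_0(k)$ such that, in both cases, if $A,B\geqslant h_0$ then*

$$\|\omega\Psi\|^2\leqslant\lambda.$$

*Suppose in addition that $\|\omega\Psi\|^2\geqslant(1-\delta)\lambda$, where $0\leqslant\delta\leqslant1$, and put $h=AB/(A+B)$. Then*

$$\operatorname{tr}(\Gamma_\omega\Gamma_\Psi)=\big(1+O(\delta+1/h)\big)\cdot\begin{cases}dh/2&\text{in Case P},\\ dh&\text{in Case D}.\end{cases}\tag{3.3.1}$$

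**Proof.** We have $\frac12\min(A,B)\leqslant h\leqslant\min(A,B)$. Put $\alpha=h/A$ and $\beta=h/B$, so that $\alpha+\beta=1$. Introduce the scaled variables

$$y_s=G_s/h^{\lfloor s/2\rfloor},\qquad0\leqslant s\leqslant k.$$

Using (3.1.2), we regard $F_s$, $p_i$ and $q_i$ as linear forms in independent variables $y_0,\dots,y_k$. We write $\approx$ between two linear forms whose coefficients differ by $O(1/h)$, with a constant depending only on $k$. Then

$$F_{2l}/h^l\approx y_{2l},\qquad F_{2l-1}/h^{l-1}\approx(2l-1)y_{2l-2}-y_{2l-1}.$$

For $1\leqslant l\leqslant d$, put $P_l=p_{2l-1}/h^{l-1}$ and $Q_l=q_{2l-1}/h^{l-1}$. In either of them, the term with index $t$ has coefficients $O(h^{\lceil t/2\rceil-t})$, which is $O(1/h)$ for $t\geqslant2$. Therefore

$$P_l\approx P_l^0:=(2l-1)y_{2l-2}-y_{2l-1}-\kappa_l\alpha\,y_{2l},\qquad Q_l\approx Q_l^0:=y_{2l-1}-\kappa_l\beta\,y_{2l},$$

where $\kappa_l=2l(k-2l+1)$ in Case P and $\kappa_l=k-2l+1$ in Case D. These relations can be inverted recursively:

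$$y_{2l}=\frac{(2l-1)y_{2l-2}-P_l^0-Q_l^0}{\kappa_l},\qquad y_{2l-1}=Q_l^0+\kappa_l\beta\,y_{2l}.\tag{3.3.2}$$

Thus the $k+1$ forms $y_0,P_l^0,Q_l^0$ are a basis. The transition matrix and its inverse are bounded uniformly in $\beta\in[0,1]$. Moreover, (3.3.2) gives

$$y_k=a\,y_0-\sum_{l=1}^db_l(P_l^0+Q_l^0),$$

where $a$ and all the $b_l$ are strictly positive and do not depend on $A$ or $B$.

For large $h$, the forms $y_0,P_l,Q_l$ are therefore also a basis, and we have an exact identity

$$F_k/h^d=a'y_0-\sum_{l=1}^d(b_l'P_l+b_l''Q_l),\tag{3.3.3}$$

with $a'=a+O(1/h)$ and $b_l',b_l''=b_l+O(1/h)$. Choose $h_0\geqslant k$ so large that $b_l',b_l''\geqslant b_l/2$.

We evaluate (3.3.3) on a standard pair. By Lemma 3.2, this gives $a'h^d=\lambda$. For any other pair we have $y_0=1$ and $P_l,Q_l\geqslant0$, so $F_k\leqslant\lambda$.

If $F_k\geqslant(1-\delta)\lambda$, then (3.3.3) shows that all $P_l$ and $Q_l$ are $O(\delta)$. Hence all $y_s$ are bounded, and (3.3.2) gives $y_2=1/\kappa_1+O(\delta+1/h)$. This is (3.3.1). □

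## 4. The inequalities

From now on $\dim V=km$. Thus $n=r=km$ in Case P, and $m=r$ in Case D. With a tensor $C$ we associate the form

$$\omega_C=\sum C(i_1,\dots,i_k)\,e_{i_1}\cdots e_{i_k},$$

where in Case D the $l$th factor is taken from the basis of $V_l$.

In Case D we have $\|\omega_C^m\|=m!\,|\operatorname{DET}C|$ and $\|\omega_C\|=\|C\|$. In Case P we have $\|\omega_C^m\|=m!\,|\operatorname{PF}C|$ and $\|\omega_C\|^2\leqslant k!\,\|C\|^2$, with equality exactly for alternating $C$.

Let $\omega_0$ be a balanced form, and for $\omega\ne0$ and $j\leqslant m$ put

$$R_j(\omega)=\frac{\|\omega^j\|^2}{\|\omega\|^{2j}\,\|\omega_0^j\|^2}.$$

By (2.2.1), parts (a) and (b) of Theorem 1.2 amount to the following assertion: for large $m$ we have $R_m(\omega)\leqslant1$, with equality only for multiples of balanced forms.

Theorem 3.3 controls $R_{j+1}/R_j$ except for boundedly many $j$ at each end of the range. The next two lemmas let us remove the loss at the ends. We call a sequence of paired forms *flat* if the largest entry in the spectra of $\sigma_1,\dots,\sigma_d$ tends to zero.

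**(4.1) Lemma.** *Consider a sequence of pairs as in (3.1) with $A\to\infty$, $B/A\to\infty$ and $\|\omega\Psi\|^2/\lambda\to1$. Along a subsequence, there is a flat sequence of paired forms $\phi$ with $\|\omega-\phi\|\to0$.*

**Proof.** We have $h/A\to1$. Put $u=A/2$ in Case P and $u=A$ in Case D. We first find paired forms near $\omega$.

*Case P.* By (3.3.1) and Lemma 2.3, $\|\Gamma_\omega\|_{\rm op}\geqslant d-o(1)$. Together with (2.2.3), this gives unit 2-forms $\sigma$ with $\|\sigma^*\omega\|^2\to d$. Let $\omega_1$ be the normalization of $\sigma^*\omega$. Then

$$\langle\sigma\omega_1,\omega\rangle\to\sqrt d,\qquad\|\sigma\omega_1\|^2\leqslant1+\|\sigma^*\omega_1\|^2\leqslant d.$$

It follows that $\omega=\sigma\omega_1/\sqrt d+o(1)$ and $\|\sigma^*\omega_1\|^2\to d-1$. Repeating the argument and adjusting the phase of $\sigma$, we obtain $\omega=\sigma^d/\sqrt{d!}+o(1)$. In particular, $\|\sigma^d\|^2\to d!$. Let $\phi$ be the normalization of $\sigma^d$.

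*Case D.* Regard $\omega$ as a vector of $V_1\otimes\dots\otimes V_k$. For $T\subset\{1,\dots,k\}$, let $\rho_T$ be the partial trace of the projection onto $\omega$ over the factors outside $T$. We may assume that all the numbers $\|\rho_T\|_{\rm op}\leqslant1$ converge. Call $T$ *split* if the limit is $1$. Equivalently, $\omega$ is within $o(1)$ of a product of unit vectors on $T$ and on its complement.

The operator $\Gamma_\omega$ is the direct sum of the $\rho_T$ with $|T|=2$. For each $i$, apply Lemma 2.3 to $\bigoplus_{i'\ne i}\rho_{\{i,i'\}}$, taking the degree in $V_i$ as the level. Summing over $i$ and using (3.3.1), we get

$$(k+o(1))u=2\operatorname{tr}(\Gamma_\omega\Gamma_\Psi)\leqslant\sum_{i=1}^k\Big(\max_{i'\ne i}\|\rho_{\{i,i'\}}\|_{\rm op}+o(1)\Big)u.$$

So every index belongs to a split set of size two.

Split sets are closed under complements. They are also closed under intersections: if $T$ is split, then $\rho_{T'}=\rho_{T'\cap T}\otimes\rho_{T'\setminus T}+o(1)$, and the operator norm is multiplicative. Hence they form a Boolean algebra whose atoms have size one or two.

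For each atom $T$, the projection onto a top eigenvector of $\rho_T$ moves $\omega$ by $o(1)$. Thus $\omega$ is within $o(1)$ of a product of unit vectors on the atoms. The number of atoms of size one is even. Matching them arbitrarily exhibits this product as a paired form $\phi$.

*Flatness.* Applying Theorem 3.3 to $\omega-\phi$, we see that $\|\phi\Psi\|^2/\lambda\to1$. By (3.1.1), in both cases this means

$$\|\sigma_1\cdots\sigma_d\Psi\|^2=(1+o(1))u^d.$$

Let $\xi_l$ be the largest entry in the spectrum of $\sigma_l$. Separate the corresponding monomial from $\sigma_l$ and apply (2.2.3) to the remainder. This shows that, in the product above, $\sigma_l$ acts with norm at most $1+\sqrt{(1-\xi_l)(u+d)}$. Therefore every $\xi_l$ tends to zero. □

**(4.2) Lemma.** *There is $j_1=j_1(k)$ with the following property. Fix $j\geqslant j_1$, and let a sequence of unit forms $\omega$ as in (3.1) be within $o(1)$ of a flat sequence of paired forms. Then eventually $R_j(\omega)\leqslant1$, with equality only if $\omega$ is balanced.*

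**Proof.** Let $j\geqslant2$ be fixed. All forms below have bounded degree, so all multiplications and contractions by unit forms are uniformly bounded, by (2.1.1).

We first choose a convenient approximation. The paired forms whose spectra have all entries at most $1/(2d)$ make up a compact set. Let $\phi$ be a member of this set nearest to $\omega$, with factors $\sigma_1,\dots,\sigma_d$. Then $\|\omega-\phi\|\to0$.

We claim that the sequence $\phi$ is flat. By the Leibniz rule, contractions of the given flat sequence with unit vectors tend to zero uniformly. The same is therefore true of $\phi$. On the other hand, let $x_1$ be an entry in the spectrum of some $\sigma_l$, with basis vector $f_1$. Then $\|f_1^*\phi\|^2=x_1$ in Case D, and in Case P

$$\|f_1^*\phi\|^2=x_1E_{d-1}(x_2,x_3,\dots)/E_d(x)\geqslant2^{-d}x_1.$$

This proves the claim. Let $\xi\to0$ denote the largest entry in the spectra.

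Write $\omega=c(\phi+\psi)$ with $\psi\perp\phi$, and put $b=\|\psi\|$, so that $b\to0$. The constraint on the spectra is eventually inactive, so each factor can be varied freely (in Case P, all factors together). By the choice of $\phi$, the form $\psi$ is orthogonal to all the resulting variations. Writing $\sigma_T=\prod_{l\in T}\sigma_l$, we get

$$\sigma_T^*\psi=0\qquad\text{for }T\subset\{1,\dots,d\},\ |T|\geqslant d-1.\tag{4.2.1}$$

For a spectrum $x$ of length $\nu$, put $\varepsilon(x)^2=\sum_a(x_a-1/\nu)^2$. Let $\varepsilon^2$ be this quantity for $\sigma$ in Case P, and its sum over the $d$ factors in Case D. Then $\varepsilon\to0$. We estimate the four terms in

$$\begin{aligned}\|(\phi+\psi)^j\|^2={}&\|\phi^j\|^2+2j\operatorname{Re}\langle\phi^j,\phi^{j-1}\psi\rangle+j^2\|\phi^{j-1}\psi\|^2\\&+j(j-1)\operatorname{Re}\langle\phi^j,\phi^{j-2}\psi^2\rangle+O(b^3).\end{aligned}\tag{4.2.2}$$

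*The first term.* By Newton's identities, $i!\,E_i(x)=1-\binom i2s_2+\cdots$ is a fixed polynomial in the power sums $s_t=\sum_ax_a^t$, $t\geqslant2$. All these sums tend to zero. When we pass from the uniform spectrum to $x$, the sum $s_2$ increases by $\varepsilon(x)^2$. For $t\geqslant3$, Taylor's formula shows that $s_t$ changes by $O(\xi\,\varepsilon(x)^2)$, since the linear terms cancel. Hence $E_i$ is multiplied by $1-\big(\binom i2+o(1)\big)\varepsilon(x)^2$. By (2.2.1),

$$R_j(\phi)=1-(\theta+o(1))\varepsilon^2,\tag{4.2.3}$$

where $\theta=\binom{dj}2-j\binom d2$ in Case P and $\theta=\binom j2$ in Case D. In both cases $\theta>0$. We also see that $\|\sigma_1\cdots\sigma_d\|$ and $\|\phi^j\|$ have positive limits.

*The second term.* For each factor $\sigma$, identity (2.2.2) gives

$$\sigma^*\sigma-\sigma\sigma^*=1-\Delta,\qquad\Delta=\sum_ax_a(f_{2a-1}f_{2a-1}^*+f_{2a}f_{2a}^*).\tag{4.2.4}$$

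The operator $\Delta$ is a derivation, so

$$\sigma^*(\sigma^i)=i\sigma^{i-1}-\binom i2\sigma^{i-2}\Delta(\sigma).$$

Moreover, $\|\Delta(\sigma)-2\sigma/\nu\|^2=4\sum_ax_a(x_a-1/\nu)^2\leqslant4\xi\varepsilon^2$. Thus $\sigma^*(\sigma^i)$ is a bounded multiple of $\sigma^{i-1}$, up to an error $o(\varepsilon)$. Iterating, we find that $(\phi^*)^{j-1}(\phi^j)$ is within $o(\varepsilon)$ of a multiple of $\phi$. In Case D this uses that different factors involve disjoint variables. Since $\psi\perp\phi$, the second term is $o(\varepsilon b)$.

*The third term.* In bounded degrees, $\Delta$ has operator norm $O(\xi)$. Moving starred factors to the right by (4.2.4), we get, for fixed $M$,

$$(\sigma^*)^M\sigma^M=M!\sum_{i=0}^M\binom Mi\frac1{i!}\,\sigma^i(\sigma^*)^i+o(1).$$

For $\chi\in\{\phi,\psi\}$, it follows that $\|\phi^{j-1}\chi\|^2=Z\,S(\chi)+o(\|\chi\|^2)$. Here $Z$ does not depend on $\chi$ and has a positive limit, and

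$$S(\chi)=\sum_{i=0}^d\binom{d(j-1)}i\frac{\|(\sigma^*)^i\chi\|^2}{i!}\quad\text{(Case P)},\qquad S(\chi)=\sum_T(j-1)^{|T|}\|\sigma_T^*\chi\|^2\quad\text{(Case D)}.$$

By (4.2.1), $S(\psi)$ is at most $j^{d-2}b^2$ times a constant depending only on $k$. The top term alone gives $S(\phi)\geqslant(1-o(1))(j-1)^d$. Therefore

$$j^2\|\phi^{j-1}\psi\|^2\leqslant(K+o(1))\,b^2\,\|\phi^j\|^2,$$

where $K$ depends on $k$ but not on $j$.

*The fourth term.* We have $\sigma^*=\sum_a\sqrt{x_a}\,f_{2a}^*f_{2a-1}^*$, and each $f_a^*$ is an antiderivation. For even forms $\alpha,\beta$ of bounded degree, the Cauchy–Schwarz inequality and the bound $\sum_a\|f_a^*\alpha\|^2\leqslant(\deg\alpha)\|\alpha\|^2$ give

$$\sigma^*(\alpha\beta)=\sigma^*(\alpha)\beta+\alpha\,\sigma^*(\beta)+O\big(\sqrt\xi\,\|\alpha\|\|\beta\|\big).$$

So, up to an error $o(b^2)$, we may compute $(\sigma_1^*\cdots\sigma_d^*)^j(\phi^{j-2}\psi^2)$ by the Leibniz rule. In a nonzero term, each of the $j$ factors must receive exactly $\sigma_1^*\cdots\sigma_d^*$, for reasons of degree. This operator annihilates $\psi$. Hence the fourth term is $o(b^2)$.

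Dividing (4.2.2) by $\|\omega_0^j\|^2(1+b^2)^j$, we conclude that

$$R_j(\omega)\leqslant1-\theta\varepsilon^2-(j-K)b^2+o(\varepsilon^2+b^2).$$

Take $j_1>K+1$. Then eventually $R_j(\omega)<1$ unless $\varepsilon=b=0$, that is, unless $\omega$ is balanced. □

**(4.3) Proof of Theorem 1.2.** Fix an integer $j_0\geqslant\max(h_0,j_1)$, and let $\omega$ be a unit form. Applying Theorem 3.3 with $\Psi$ proportional to $\omega^j$, we get

$$R_{j+1}(\omega)\leqslant R_j(\omega)\qquad\text{for }j_0\leqslant j\leqslant m-j_0.$$

Next, $\|\omega^m\|=|\langle J\omega^j,\omega^{m-j}\rangle|\leqslant\|\omega^j\|\,\|\omega^{m-j}\|$, with equality for $\omega_0$. Consequently,

$$R_m\leqslant R_jR_{m-j}\leqslant R_j^2\leqslant R_{j_0}^2\qquad\text{for }j_0\leqslant j\leqslant m/2.\tag{4.3.1}$$

By (3.1.1), each ratio $\|\omega_0^{j+1}\|^2/\|\omega_0^j\|^2$ with $j<m$ is at least $1$. Hence (2.1.1) gives $R_j\leqslant(kj)!$. Using this directly for $m<2j_0$ and through (4.3.1) otherwise, we obtain $R_m\leqslant(2kj_0)!$ for every $m$. This proves the last assertion of the theorem.

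Suppose now that for arbitrarily large $m$ there is a unit form $\omega$ that is not balanced and has $R_m(\omega)\geqslant1$. By (4.3.1),

$$1\leqslant R_j(\omega)\leqslant(kj_0)!\qquad\text{for }j_0\leqslant j\leqslant m/2.\tag{4.3.2}$$

So we can choose $j$ between $\sqrt m$ and $2\sqrt m$ such that $R_{j+1}/R_j\to1$. Lemma 4.1 then applies to $\omega$ and the normalization of $\omega^j$. Along a subsequence, Lemma 4.2 gives $R_{j_0}(\omega)<1$, which contradicts (4.3.2). □

## 5. Applications and examples

We begin with the bound for tensors with bounded entries that motivated the problem.

**(5.1) Corollary.** *Let $r\geqslant r_0(k)$. If all entries of $C$ have absolute value at most $1$, then*

$$|\operatorname{DET}C|\leqslant(r!)^{k/2-1}\,r^{kr/4}.$$

*Over $\mathbb C$ the bound is attained for every such $r$. A real tensor attains it if and only if it is a product of $k/2$ Hadamard matrices of order $r$ on disjoint pairs of directions.*

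**Proof.** Apply (1.2.1) with $\|C\|\leqslant r^d$. A product of $d$ unnormalized Fourier matrices gives equality. For a real tensor, equality forces all entries to be $\pm1$ and forces $C$ to be a product as in Theorem 1.2(a). Fixing all indices outside one pair shows that the corresponding unitary factor is proportional to a $\pm1$ matrix. □

For comparison, the hyperdeterminant of a random $\pm1$ tensor has root mean square $(r!)^{(k-1)/2}$, while the bound above is $(r!)^{3k/4-1}e^{O(r)}$. The two exponents agree only for $k=2$. Thus for $k>2$, unlike for matrices, a random tensor is superexponentially far from the bound.

**(5.2) Slices and permanents.** Let $C_1,\dots,C_r$ be the slices of $C$ in the first direction. The hyperdeterminant is linear in each of them. Normalizing the slices in (1.2.1), we obtain, for $r\geqslant r_0(k)$,

$$|\operatorname{DET}C|\leqslant\Big(\frac{r!}{r^{r/2}}\Big)^{k/2-1}\prod_{i=1}^r\|C_i\|.$$

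For $k=2$ this formula is Hadamard's inequality. For $k=4$ and $C(i,i',j,j')=\delta_{ii'}\delta_{jj'}M(i,j)$, the hyperdeterminant is the permanent of $M$ (see [1]), and the constant is that of [4]. So in large order the constant for permanents is valid for all four-dimensional tensors.

**(5.3) Common bases of matroids.** Let $M^1,\dots,M^d$ be integer $r\times n$ matrices, and let $a^s_j$ be the $j$th column of $M^s$. Put $C=\sum_j\bigotimes_s(a_j^s\otimes a_j^s)$. Barvinok's Binet–Cauchy formula [2, Lemma 3.3] gives

$$\operatorname{DET}C=\sum_{|I|=r}\prod_{s=1}^d(\det M_I^s)^2.$$

Hence, for $r\geqslant r_0(2d)$, the number of common bases of the $d$ matroids is at most

$$(r!)^{d-1}\Big(r^{-d}\sum_{j,j'=1}^n\prod_{s=1}^d\langle a_j^s,a_{j'}^s\rangle^2\Big)^{r/2}.$$

Equality holds for the partition matroids of the complete $d$-dimensional assignment problem, where $n=r^d$ and there are $(r!)^{d-1}$ common bases.

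**(5.4) Density matrices.** The $k$-particle density matrix of a unit form $\Phi\in\Lambda^NV$ is the operator on $\Lambda^kV$ with quadratic form $\omega\mapsto\|\omega^*\Phi\|^2$. Its trace is $\binom Nk$.

**(5.4.1) Proposition.** *Let $k$ and $N$ be even, with $N\geqslant h_0(k)+k$. Then every eigenvalue of the $k$-particle density matrix is at most $\binom{N/2}{k/2}$. No smaller constant is valid for all $V$.*

**Proof.** We may enlarge $V$ so that its dimension $n$ is even and at least $N+h_0$. For a unit $k$-form $\omega$, Theorem 3.3 with $A=N-k$ gives $\|\omega^*\Phi\|^2\leqslant\lambda\leqslant\binom{N/2}{d}$. For standard pairs, $\lambda\to\binom{N/2}d$ as $n\to\infty$. □

## 6. Remarks

The inequalities $p_i\geqslant0$ and $q_i\geqslant0$ express the positivity of a product state and of its partial transpose on the isotypic components of the unitary group. Linear programs of this type are familiar in quantum information theory; Christandl, Schuch and Winter [5] used one for tensor powers of the antisymmetric state. The additional point here is that, in large degree, the program is a small perturbation of the triangular system (3.3.2), and pairing states lie exactly at its optimal vertex.

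Some restriction on $r$ is necessary in the description of the extremal tensors. For $r=2$, the diagonal tensor with two entries equal to $1$ gives equality in (1.2.1), although it is not a product of matrices. We know of no tensor that violates (1.2.1) or (1.2.2). Proving these inequalities for all $r$ by our method would require sharp bounds for the first few powers of a form, which Theorem 3.3 does not provide.
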